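# When Do I.I.D. Samples Deserve Equal Weights? Symmetry Breaking in High-Dimensional Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A precision matrix can be estimated by inverting a weighted sample covariance matrix plus a multiple of the identity. We ask when equal weights are the best choice for i.i.d. samples. We consider scale mixtures, such as compound-Gaussian data, with weights fixed in advance and dimension proportional to sample size. We determine exactly the largest factor, over all covariance spectra and dimension ratios, by which optimally tuned equal weights can be beaten in limiting loss. It equals one if and only if an explicit density (for quadratic loss) or its distribution function (for Stein's loss) is log-concave. Otherwise two weight levels achieve the full gain. For compound-Gaussian data and quadratic loss, they can beat even oracle nonlinear shrinkage of the sample covariance matrix by the same factor. If the sample powers have dynamic range $r$, the symmetry can break exactly when $r>7+4\sqrt3$ under quadratic loss and when $r>17+12\sqrt2$ under Stein's loss. The largest quadratic gain is asymptotic to $\sqrt r/4$.**

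***Index Terms*—Compound-Gaussian data, log-concavity, precision matrix estimation, random matrix theory, sample weighting.**

## I. Introduction

Adaptive filters and minimum variance portfolios are computed from the inverse of an estimated covariance matrix. When the observations are independent and identically distributed (i.i.d.), it seems pointless to favor some of them before any has been seen. This paper shows that in high dimension it can be very useful. Given two batches of the same size from the same distribution, it may be best to weight one of them 85 times more than the other.

### A. Literature Review

Zhang, Rubio and Palomar [1] calibrated a precision matrix estimator that combines sample weights with linear shrinkage, building on [2]. They pointed out that permutation symmetry alone does not force equal weights. For linear transforms of vectors with i.i.d. entries, they concluded that equal weights are asymptotically optimal under quadratic loss. Under Stein's loss they obtained this only for a linearized problem. Du and Patil [3] later related weighted ridge estimators to unweighted ones when the weights are asymptotically free from the data. Freeness fails for the scale mixtures considered here, since the weights commute with the sample powers.

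El Karoui [4], [5] quantified how random sample powers affect Markowitz portfolios. Their effect can be removed by weights that depend on the observations, as in Tyler-type estimators [6]. In regression, data-dependent selection can outperform the full sample [7], and optimally tuned ridge can deteriorate with more data [8]. Our weights do not see the data, and they can help even when discarding samples cannot.

Linear shrinkage has since been improved by nonlinear shrinkage [9], [10], [11], whose benchmark is the best matrix having the sample eigenvectors. Oriol [12] extended it to a prescribed system of weights. To our knowledge, none of these works determines when fixed unequal weights improve on equal ones for i.i.d. data.

### B. Methodology and Contributions

We compare weighting schemes that share a deterministic equivalent. They have the same bias, and minimizing the rest of the loss amounts to taking the convex envelope of a scalar curve, as in the familiar time-sharing argument. The limiting loss formulas come from [1]. Our contribution is the solution of the resulting optimization problem:

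- an exact criterion for the optimality of equal weights, and their exact worst-case cost (Theorem 3);
- the same cost for oracle nonlinear shrinkage, for compound-Gaussian data under quadratic loss (Theorem 4);
- optimality of equal weights under all convex Lipschitz losses when the logarithm of the sample power has a log-concave density (Theorem 5);
- sharp thresholds and bounds in terms of the dynamic range or the number of power levels (Theorems 6 and 8).

### C. Organization of the Paper

Section II poses the problem and Section III reduces it to two curves. Section IV contains the main results, Section V treats portfolios, and Section VI concludes. The longer proofs are in the appendices.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms, and $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$. Limits of random quantities are in probability. "With high probability" means with probability tending to one.

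## II. Weighting I.I.D. Samples: Problem Formulation

Let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb C^M$ be i.i.d. with mean zero and covariance $\mathbf R$. Following [1], we estimate $\mathbf R^{-1}$ by

$$\mathbf Q=\Big(\frac1N\sum_{i=1}^N t_i\mathbf y_i\mathbf y_i^H+\rho\mathbf I\Big)^{-1},\qquad t_i\ge0,\quad\rho>0,\tag{1}$$

under the quadratic loss or Stein's loss:

$$\mathcal L_Q=\frac1M\|\mathbf Q-\mathbf R^{-1}\|_F^2,\qquad \mathcal L_S=\frac1M\operatorname{tr}[\mathbf{RQ}]-\frac1M\log\det(\mathbf{RQ})-1.$$

The weights are deterministic. This is the situation when only the Gram matrices of batches are stored or shared. If individual samples can be inspected, normalizing them is preferable, as explained after Proposition 2.

For the two covariance losses of [1] there is nothing to decide: their expectations are convex and symmetric in the weights, so equal weights are optimal. The precision losses are not convex. In particular, the convexity asserted in [1, Lemma 4] fails for the quadratic precision loss, which at zero weights equals $M^{-1}\|\rho^{-1}\mathbf I-\mathbf R^{-1}\|_F^2$ and is strictly concave for large $\rho$. We do not use that lemma. The conclusion drawn from it in [1] is nevertheless correct and follows from Theorem 3.

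## III. Limiting Losses and Reduction to Two Curves

### A. Assumptions and Further Definitions

**(A1)** $\mathbf y_i=\sqrt{\tau_i}\,\mathbf R^{1/2}\mathbf x_i$. The entries of the $\mathbf x_i$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. The *textures* $\tau_i$ are i.i.d. copies of a variable $\tau>0$ with $\mathsf E\tau=1$, independent of the $\mathbf x_i$.

**(A2)** $M/N\to c\in(0,\infty)$. The eigenvalues of $\mathbf R$ stay in a compact subset of $(0,\infty)$, and their empirical law converges to $H$. We write $\langle f(\lambda)\rangle=\int f\,dH$.

**(A3)** The weights are uniformly bounded, and their empirical law converges to that of a variable $t\ge0$ that is not identically zero. We call $t$ a *scheme* and take it independent of $\tau$.

The model of [1] is $\tau=1$. We call the data *compound-Gaussian* when $\mathbf x_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$.

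Put $U(z)=z/(1+z)$ and $\ell(u)=-\log(1-u)-u$. The function $F(s)=\mathsf E\,U(s\tau)$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. Define two curves on $[0,1)$ by

$$\phi(F(s))=\mathsf E\,U(s\tau)^2,\qquad \psi(F(s))=\mathsf E\,\ell(U(s\tau)).$$

Let $\phi_\star$ and $\psi_\star$ be their greatest convex minorants. For $0<d<1$ we have $d^2\le\phi_\star(d)\le\phi(d)<d$. Since $\ell(u)\ge u^2/2$, we also have $\psi\ge\phi/2$ and $\psi_\star(d)\ge d^2/2$. Set

$$h(d)=\frac{\phi(d)}{d-\phi(d)},\qquad h_\star(d)=\frac{\phi_\star(d)}{d-\phi_\star(d)}.$$

Finally, let

$$G(x)=F(e^x),\qquad g(x)=G'(x)=\mathsf E\,\frac{e^x\tau}{(1+e^x\tau)^2}.$$

These are the distribution function and the density of $-\log\tau$ plus an independent standard logistic variable.

### B. Limits of the Loss Functions

**Lemma 1:** Assume (A1)–(A3) and fix $\rho>0$. The system

$$\delta=c\Big\langle\frac{\lambda}{a\lambda+\rho}\Big\rangle,\qquad a\delta=\mathsf E F(\delta t)\tag{2}$$

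has a unique positive solution $(a,\delta)$. Put

$$v=\frac{a\lambda}{a\lambda+\rho},\qquad d=a\delta=c\langle v\rangle,\qquad d_2=c\langle v^2\rangle<d,$$

$$u=U(\delta t\tau),\qquad A=\mathsf Eu^2,\qquad \Psi=\mathsf E\ell(u).$$

Then $M^{-1}\operatorname{tr}\mathbf B[\mathbf Q-(a\mathbf R+\rho\mathbf I)^{-1}]\to0$ for deterministic $\mathbf B$ of bounded norm, and

$$\mathcal L_Q\to\Big\langle\Big(\frac1\lambda-\frac1{a\lambda+\rho}\Big)^2\Big\rangle+\frac{cA}{d^2-d_2A}\Big\langle\frac{v}{a\lambda+\rho}\Big\rangle^2,\tag{3}$$

$$\mathcal L_S\to\Big\langle\frac va-\log\frac va-1\Big\rangle+\frac\Psi c.\tag{4}$$

*Proof:* See Appendix A. ∎

For either loss, let $L^{\rm opt}(H,c)$ be the infimum of the limit over all schemes and all $\rho>0$. Let $L^{\rm eq}(H,c)$ be the infimum over constant schemes and all $\rho>0$.

**Proposition 2:** Fix $a,\rho>0$ with $d=c\langle v\rangle<1$. Among the schemes producing this $a$, exactly one is constant, and it has $A=\phi(d)$ and $\Psi=\psi(d)$. The infima of $A$ and $\Psi$ over all these schemes are $\phi_\star(d)$ and $\psi_\star(d)$. Each is approached by schemes with at most two values, so such schemes also approach $L^{\rm opt}$. For $c<1$,

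$$L_Q^{\rm opt}\le h_\star(c)\langle\lambda^{-1}\rangle^2,\qquad L_S^{\rm opt}\le\psi_\star(c)/c.\tag{5}$$

*Proof:* The pair $(a,\rho)$ determines $\delta$. By (2), a scheme produces $a$ exactly when $D=F(\delta t)$ has mean $d$. In that case $A=\mathsf E\phi(D)$ and $\Psi=\mathsf E\psi(D)$, so Jensen's inequality gives the lower bounds. On an interval, the convex envelope is the infimum of two-point averages [13, Cor. 17.1.5], and every two-point law on $[0,1)$ is the law of some $F(\delta t)$. The limits (3) and (4) are continuous and increasing in $A$ and $\Psi$. For (5), take $a=1$ and let $\rho\downarrow0$, so that $d,d_2\to c$. ∎

The variable $u$ is the limiting leverage of a sample, and both losses reward equal leverages. Weights proportional to $1/\tau_i$ would make $u$ constant, which is the best possible outcome. The question is whether weights that ignore the $\tau_i$ can make the leverages more nearly equal.

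## IV. Optimal Selection of the Weights

### A. The Exact Cost of Equal Weights

Define two numbers in $[1,\infty]$ that depend only on the texture law:

$$\Gamma_Q=\sup_{0<d<1}\frac{h(d)}{h_\star(d)},\qquad \Gamma_S=\sup_{0<d<1}\frac{\psi(d)}{\psi_\star(d)}.$$

**Theorem 3:** Assume (A1)–(A3). For each loss, $\Gamma$ is the smallest constant such that $L^{\rm eq}(H,c)\le\Gamma L^{\rm opt}(H,c)$ for all $H$ and $c$. (If $\Gamma=\infty$, no finite constant works.) Moreover,

$$\Gamma_Q=1\iff g\text{ is log-concave},\qquad \Gamma_S=1\iff G\text{ is log-concave}.$$

*Proof:* See Appendix B. ∎

For $\tau=1$, $g$ is the logistic density. Equal weights are therefore globally optimal under both losses in the model of [1], including the Stein case left unresolved there.

A log-concave density has a log-concave distribution function, so $\Gamma_Q=1$ implies $\Gamma_S=1$. Between the two criteria, reweighting can help although subsampling cannot. Indeed, if $G$ is log-concave, then $\phi(d)/d=1-g/G$ is nondecreasing. A scheme with values in $\{0,\alpha\}$ then has $A=(d/d')\phi(d')\ge\phi(d)$ for some $d'\ge d$.

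### B. Comparison With Nonlinear Shrinkage

Let $\mathbf S=N^{-1}\sum_i\mathbf y_i\mathbf y_i^H$. Any estimator that keeps the sample eigenvectors commutes with $\mathbf S$, including the oracle of [9] that knows $\mathbf R$. This freedom does not reduce the worst-case cost of equal weights at all.

**Theorem 4:** Let the data be compound-Gaussian and let $0<\Gamma'<\Gamma_Q$. There exist $c<1$, covariance matrices satisfying (A2), a scheme with at most two values, and $\rho>0$ such that, with high probability,

$$\min_{\mathbf B:\ \mathbf{BS}=\mathbf{SB}}\|\mathbf B-\mathbf R^{-1}\|_F^2>\Gamma'\,\|\mathbf Q-\mathbf R^{-1}\|_F^2.$$

*Proof:* See Appendix B. ∎

### C. Log-Concave Textures

If $\log\tau$ has a log-concave density, then $g$ is a convolution of log-concave densities, so $\Gamma_Q=\Gamma_S=1$. This covers the textures of Student $t$ laws with finite variance and of $K$-distributions, as well as log-normal textures. Heavy tails alone thus do not break the symmetry. For these textures, one constant weight serves all convex Lipschitz losses at once.

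**Theorem 5:** Assume (A1)–(A3). Suppose that $\tau=1$ or that $\log\tau$ has a log-concave density. For each scheme and each $\rho>0$ there is $\alpha>0$ such that

$$\mathsf E\,f_M\big((\alpha\mathbf S+\rho\mathbf I)^{-1}\big)\le\mathsf E\,f_M(\mathbf Q)+o(1)$$

for all convex functions $f_M$ on $\{\mathbf 0\preceq\mathbf B\preceq\rho^{-1}\mathbf I\}$ that are Lipschitz for the norm $M^{-1/2}\|\cdot\|_F$, uniformly in $M$.

*Proof:* See Appendix C. ∎

### D. Textures of Bounded Dynamic Range

Say that $\tau$ has *range* $r>1$ if it lies in some interval $[\tau_0,r\tau_0]$, and put $K=(r+1)/(2\sqrt r)$.

**Theorem 6:**

(a) $\Gamma_Q=1$ for every texture of range $r$ if and only if $r\le7+4\sqrt3$. The same holds for $\Gamma_S$ if and only if $r\le17+12\sqrt2$.

(b) Let $\tau$ equal $r\tau_0$ with probability $\pi\in(0,1)$ and $\tau_0$ otherwise, and put $\omega=\pi/(1-\pi)$. Then $\Gamma_Q>1$ if and only if $K>\omega^{1/4}+\omega^{-1/4}$.

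(c) Every texture of range $r$ has $\Gamma_Q\le1+K/2$. The supremum of $\Gamma_Q$ over these textures is $(1+o(1))\sqrt r/4$ as $r\to\infty$.

(d) Fix any $H$ that is not a point mass. There is a sequence of two-valued textures and ratios $c$ along which, for both losses, $L^{\rm opt}\to0$ while $L^{\rm eq}$ stays bounded away from zero.

*Proof:* See Appendix D. ∎

The thresholds in (a) are about 11.4 dB and 15.3 dB. Part (d) shows that large gains do not require an ill-conditioned covariance matrix.

## V. Application to Minimum Variance Portfolios

### A. A Guarantee Independent of the Dynamic Range

Let the data be compound-Gaussian, with $c<1$ and $\rho=0$. Consider the portfolio $\hat{\mathbf w}=\mathbf Q\mathbf 1/(\mathbf 1^H\mathbf Q\mathbf 1)$. Its variance relative to the minimum possible is $\mathcal V=(\hat{\mathbf w}^H\mathbf R\hat{\mathbf w})(\mathbf 1^H\mathbf R^{-1}\mathbf 1)$. For equal weights, realized-risk limits of the following kind go back to [5].

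**Proposition 7:** With equal weights, $\mathcal V\to1+h(c)$. Over schemes with $\mathsf P(t>0)>c$, the infimum of the limit of $\mathcal V$ is $1+h_\star(c)$, and two values suffice to approach it.

*Proof:* See Appendix A. ∎

For Gaussian data the limit is $1/(1-c)$. With $k$ volatility regimes, two weight levels come within a factor $k$ of this value, whatever the powers and frequencies of the regimes.

**Theorem 8:** If $\tau$ takes $k$ values, then $1+h_\star(c)\le k/(1-c)$ for all $c\in(0,1)$. The factor $k$ cannot be reduced.

*Proof:* See Appendix E. ∎

### B. A Closed-Form Example

Take two equally likely regimes with power ratio $r$, and $c=1/2$. After a translation of $x$,

$$g(x)=\frac{1+K\cosh x}{2(K+\cosh x)^2},\qquad G(-x)=1-G(x).$$

At $d=G(x)$ we have $d-\phi(d)=g(x)$. By symmetry, $1+h(1/2)=1/(2g(0))$ and $1+h_\star(1/2)=1/(2\max g)$. For $K>2$ the maximum occurs at $\cosh x=K-2/K$, which gives

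$$1+h(1/2)=1+K,\qquad 1+h_\star(1/2)=4-4/K^2.$$

The first value is unbounded in $r$, while the second stays below four. It is attained by weighting the two halves of the sample in the ratio $e^{2x}$.

For $r=100$ this ratio is about 85, and the limiting relative variance falls from 6.05 to 3.84. The quiet samples of the heavy half and the loud samples of the light half now have nearly the same effective power. Half of the leverages thus move close to $1/2$, whereas under equal weights all of them equal $1/11$ or $10/11$.

## VI. Conclusions

For high-dimensional scale mixtures, the optimality of equal weights across all spectra and dimension ratios is equivalent to a log-concavity property of the texture. It holds for the usual smooth heavy-tailed models and fails for well-separated regimes. When it fails, two weight levels give the whole available improvement, which can be arbitrarily large. These results concern limiting losses, and the comparison with nonlinear shrinkage has been established only under quadratic loss.

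## Appendix A: Convergence Results

### A. Proof of Lemma 1

Eliminating $a$ from (2) gives

$$1=c\Big\langle\frac{\lambda}{\lambda\,\mathsf EF(\delta t)+\rho\delta}\Big\rangle.\tag{6}$$

The right side decreases strictly from $\infty$ to $0$, so the solution exists and is unique.

Given the textures, (1) is the estimator of [1] with weights $w_i=t_i\tau_i$. Their empirical law converges to that of $w=t\tau$. For bounded weights, [1, Theorem 1 and Lemma 9] give the three asserted approximations almost surely, with averages over the weights and eigenvalues in place of $\mathsf E$ and $\langle\cdot\rangle$. In the notation of [1], $\tilde\delta=a$, $\gamma=d_2/a^2$ and $\tilde\gamma=A/\delta^2$. This proves the lemma for the truncated weights $\min(w_i,b)$.

Truncation changes $\mathbf Q$ by a matrix of norm at most $1/\rho$ and rank at most $\#\{i:w_i>b\}$. It changes $M^{-1}\log\det\mathbf Q$ by at most

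$$\frac1{\rho MN}\sum_i w_i1_{\{w_i>b\}}\|\mathbf R^{1/2}\mathbf x_i\|^2.$$

The normalized rank and this bound both have expectations tending to zero as $b\to\infty$, uniformly in $N$. The solution of the truncated version of (6) converges to $\delta$ by monotonicity. The quantities $A$ and $\Psi$ then converge by dominated convergence. ∎

### B. The Unregularized Inverse

**Lemma 9:** Let the data be compound-Gaussian, with $c<1$ and $\mathsf EF(ct)=c$. Put

$$\mathbf W=\frac1N\sum_i t_i\tau_i\mathbf x_i\mathbf x_i^H,\quad \mathbf V=\mathbf W^{-1}-\mathbf I,\quad A=\mathsf E\,U(ct\tau)^2,\quad \kappa=\frac{A}{c-A}.$$

There is a constant $C_0$, depending only on $c$ and the laws of $t$ and $\tau$, such that:

(i) $\|\mathbf V\|\le C_0$ with high probability;

(ii) $\mathbf e^H\mathbf V\mathbf e\to0$ and $\mathbf e^H\mathbf V^2\mathbf e\to\kappa$ for deterministic unit vectors $\mathbf e$;

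(iii) if $\boldsymbol\Pi$ is a deterministic orthogonal projection of rank $(\beta+o(1))M$, $\beta>0$, then $\|\boldsymbol\Pi\mathbf V\boldsymbol\Pi\|\le C_0\sqrt\beta$ with high probability;

(iv) if $\boldsymbol\Pi'$ is another one, of rank $(\beta'+o(1))M$, with $\boldsymbol\Pi\boldsymbol\Pi'=\mathbf 0$, then $M^{-1}\|\boldsymbol\Pi\mathbf V\boldsymbol\Pi'\|_F^2\to\kappa\beta\beta'$.

*Proof:* Since $U<1$, there is $w_0>0$ with $\mathsf P(t\tau>w_0)>c$. Keep only the samples with $t_i\tau_i>w_0$. The smallest eigenvalue of a normalized Wishart matrix with limiting ratio $c'<1$ tends to $(1-\sqrt{c'})^2$ [14], and (i) follows.

Apply Lemma 1 with $\mathbf R=\mathbf I$ and the scheme $b_\rho t$, where $b_\rho$ is chosen to give $a=1$. Then $\delta=d=c/(1+\rho)$, and $b_\rho\to1$ as $\rho\downarrow0$. On the event in (i), $(b_\rho\mathbf W+\rho\mathbf I)^{-1}\to\mathbf W^{-1}$ uniformly in norm. Hence $M^{-1}\operatorname{tr}\mathbf V\to0$ and $M^{-1}\operatorname{tr}\mathbf V^2\to\kappa$.

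Given its spectrum, $\mathbf V$ has Haar eigenvectors. Concentration on the sphere [15] gives

$$\mathsf P\big(|\mathbf e^H\mathbf V\mathbf e-M^{-1}\operatorname{tr}\mathbf V|>z\ \big|\ \text{spectrum}\big)\le2\exp(-c_0Mz^2/\|\mathbf V\|^2)$$

with an absolute constant $c_0>0$, and likewise for $\mathbf V^2$. This proves (ii). The unit sphere in the range of $\boldsymbol\Pi$ has a $1/4$-net with at most $9^{2\operatorname{rank}\boldsymbol\Pi}$ points, and a union bound proves (iii) after enlarging $C_0$.

Finally, in any fixed orthonormal basis, each off-diagonal entry of $\mathbf V$ has conditional second moment

$$\frac{M\operatorname{tr}\mathbf V^2-(\operatorname{tr}\mathbf V)^2}{M(M^2-1)}=\frac{\kappa+o(1)}M.$$

The quantity $M^{-1/2}\|\boldsymbol\Pi\mathbf V\boldsymbol\Pi'\|_F$ is $2\|\mathbf V\|M^{-1/2}$-Lipschitz in the eigenvector matrix. Concentration on the unitary group [15] gives (iv). ∎

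### C. Proof of Proposition 7

Rescaling the weights does not change $\hat{\mathbf w}$, so we may assume $\mathsf EF(ct)=c$. Let $\mathbf e$ be the unit vector along $\mathbf R^{-1/2}\mathbf 1$. By Lemma 9(ii),

$$\mathcal V=\frac{\mathbf e^H\mathbf W^{-2}\mathbf e}{(\mathbf e^H\mathbf W^{-1}\mathbf e)^2}\to1+\frac A{c-A}.$$

Here $A=\mathsf E\phi(F(ct))$. It equals $\phi(c)$ for equal weights and is minimized as in Proposition 2. ∎

## Appendix B: Proof of Theorems 3 and 4

### A. The Criteria and the Upper Bounds

For $u=U(e^x\tau)$ we have $\partial_xu=u(1-u)$ and $\partial_x\ell(u)=u^2$. Thus $\phi(G)=G-g$ and $\partial_x\psi(G)=G-g$, so

$$\phi'(G(x))=1-\frac{g'(x)}{g(x)},\qquad \psi'(G(x))=\frac{G(x)}{g(x)}-1.$$

Therefore $\phi$ is convex exactly when $g$ is log-concave, and $\psi$ is convex exactly when $G$ is log-concave. These convexity properties are equivalent to $\Gamma_Q=1$ and $\Gamma_S=1$, respectively.

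Given any scheme and $\rho$, pass to the constant scheme with the same $(a,\rho)$. The first terms of (3) and (4) do not change. The second term of (4) is multiplied by at most $\psi(d)/\psi_\star(d)$. The second term of (3) is multiplied by at most

$$\frac{\phi(d)}{\phi_\star(d)}\cdot\frac{d^2-d_2\phi_\star(d)}{d^2-d_2\phi(d)}\le\frac{h(d)}{h_\star(d)},$$

because the left side is nondecreasing in $d_2\in[0,d]$. Hence $L^{\rm eq}\le\Gamma L^{\rm opt}$ whenever $\Gamma$ is finite.

### B. Sharpness Under Stein's Loss

Fix $c<1$. Let $H$ put mass $\varepsilon$ at $\lambda_0=e^{-1/\varepsilon^2}$ and mass $1-\varepsilon$ at $1$. Write $\mu=\rho/a$. Minimizing over a common scale factor bounds the first term of (4) below by

$$\log\langle v\rangle-\langle\log v\rangle\ge\log(1-\varepsilon)+\varepsilon\log\frac{\lambda_0+\mu}{\lambda_0(1+\mu)}.$$

If $\mu\ge\varepsilon$, this is at least $\log(1-\varepsilon)+\varepsilon\log(\varepsilon/2)+1/\varepsilon$, which diverges as $\varepsilon\downarrow0$. If $\mu<\varepsilon$, then $d\ge c(1-\varepsilon)/(1+\varepsilon)$. Since $\psi$ is continuous and increasing,

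$$\liminf_{\varepsilon\downarrow0}L_S^{\rm eq}\ge\psi(c)/c.$$

By (5), no constant smaller than $\psi(c)/\psi_\star(c)$ is valid. Take the supremum over $c$.

### C. Proof of Theorem 4 and Sharpness Under Quadratic Loss

Choose $c<1$ with $h(c)>\Gamma'h_\star(c)$. Fix an integer $J$ and $0<\varepsilon<1/(2J)$. Let $\mathbf P=\mathbf R^{-1}$ have eigenvalues $1,\dots,J$, each with limiting proportion $\varepsilon$, and let all its other eigenvalues equal $\varepsilon^2$. Distinct eigenvalues then differ by at least $1/2$.

Apply Lemma 9 to the constant weight $\alpha=F^{-1}(c)/c$, for which $\kappa=h(c)$. Put

$$\mathbf E=(\alpha\mathbf S)^{-1}-\mathbf P=\mathbf P^{1/2}\mathbf V\mathbf P^{1/2}.$$

Separate the eigenspace of $\varepsilon^2$ from its orthogonal complement. Parts (i) and (iii) give, with high probability,

$$\|\mathbf E\|\le\eta:=C_0\big(J\sqrt{J\varepsilon}+2\sqrt J\,\varepsilon+\varepsilon^2\big).$$

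Let the subscript "off" delete the diagonal blocks associated with the eigenspaces of $\mathbf P$. Let $m_j$ be the $j$th distinct eigenvalue of $\mathbf P$ times its limiting proportion, and let $m=\sum_jm_j=\langle\lambda^{-1}\rangle$. Since $\max_jm_j=J\varepsilon\le2m/(J+1)$, part (iv) gives

$$\frac1M\|\mathbf E_{\rm off}\|_F^2\to h(c)\Big(m^2-\sum_jm_j^2\Big)\ge h(c)\,m^2\,\frac{J-1}{J+1}.\tag{7}$$

Suppose $\mathbf B$ commutes with $\mathbf S$, and put $\mathbf D=\mathbf B-\mathbf P$. Expanding $[\mathbf P+\mathbf D,\mathbf P+\mathbf E]=\mathbf 0$ gives $[\mathbf E-\mathbf D,\mathbf P]=[\mathbf D,\mathbf E]$. By the eigenvalue separation,

$$\tfrac12\|(\mathbf E-\mathbf D)_{\rm off}\|_F\le\|[\mathbf D,\mathbf E]\|_F\le2\eta\|\mathbf D\|_F.$$

Hence $\|\mathbf D\|_F\ge\|\mathbf E_{\rm off}\|_F/(1+4\eta)$ for all such $\mathbf B$ simultaneously.

Choose $J$ large and then $\varepsilon$ small, so that

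$$\frac{h(c)}{(1+4\eta)^2}\cdot\frac{J-1}{J+1}>\Gamma'h_\star(c).$$

By Proposition 2, schemes with at most two values have limiting loss below any number exceeding $h_\star(c)m^2$. Together with (7), this proves Theorem 4.

Every $(\alpha'\mathbf S+\rho'\mathbf I)^{-1}$ commutes with $\mathbf S$, and the limit (3) does not depend on the law of the entries of $\mathbf x_i$. So this $(H,c)$ satisfies $L_Q^{\rm eq}>\Gamma'L_Q^{\rm opt}$, which completes Theorem 3. ∎

## Appendix C: Proof of Theorem 5

Let $\alpha$ be the constant scheme with the same $(a,\rho)$, and hence the same $\delta$. Then $u=U(\delta t\tau)$ and $u'=U(\delta\alpha\tau)$ both have mean $d$.

### A. A Martingale Coupling

We claim that $u$ dominates $u'$ in convex order. For $\tau=1$ this is Jensen's inequality. Otherwise we use the single-crossing property of log-concave convolutions, familiar from dispersive orderings [16].

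Let $f$ be the density of $\log\tau$. Then

$$\Delta(x):=\mathsf P(t\tau\le e^x)-\mathsf P(\alpha\tau\le e^x)=\int f(x-z)\big[\mathsf P(t\le e^z)-1_{\{\alpha\le e^z\}}\big]dz.$$

The bracket is nonnegative for $z<\log\alpha$ and nonpositive otherwise. Split the integral accordingly as $\Delta=\Delta_+-\Delta_-$, with $\Delta_\pm\ge0$.

For $x_1<x_2$ and $z<z'$, log-concavity gives $f(x_2-z)f(x_1-z')\le f(x_1-z)f(x_2-z')$. Integration yields $\Delta_+(x_2)\Delta_-(x_1)\le\Delta_+(x_1)\Delta_-(x_2)$, which excludes $\Delta(x_1)<0<\Delta(x_2)$. So the difference between the distribution functions of $u$ and $u'$ changes sign at most once, from positive to negative. With equal means, this implies the claimed convex order [17].

By Strassen's theorem [18], variables in convex order admit a coupling with $\mathsf E[u\mid u']=u'$.

### B. Transfer to the Inverses

We may replace the $t_i$ by i.i.d. copies $\tilde t_i$ of $t$, independent of the data. Indeed, sorting either list does not change the law of the estimator. After sorting, the two inverses differ in trace norm by at most $\rho^{-2}N^{-1}\sum_i|t_i-\tilde t_i|\,\|\mathbf y_i\|^2$, which has mean $o(M)$. For matrices of bounded norm, a trace norm of $o(M)$ implies a Frobenius norm of $o(\sqrt M)$.

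Take i.i.d. copies $(u_i,u_i')$ of the coupling, independent of the vectors $\mathbf z_i=\mathbf R^{1/2}\mathbf x_i$. Define $w_i,w_i'$ by $u_i=U(\delta w_i)$ and $u_i'=U(\delta w_i')$. Let $\mathbf Q=(N^{-1}\sum_iw_i\mathbf z_i\mathbf z_i^H+\rho\mathbf I)^{-1}$, and define $\mathbf Q'$ likewise. These matrices have the laws of the two estimators being compared.

Let $\mathbf Q_i,\mathbf Q_i'$ omit sample $i$, and put $q_i=\mathbf z_i^H\mathbf Q_i\mathbf z_i/N$ and $q_i'=\mathbf z_i^H\mathbf Q_i'\mathbf z_i/N$. The resolvent and Sherman–Morrison identities give

$$\mathbf Q'-\mathbf Q=\frac1N\sum_i\frac{w_i-w_i'}{(1+w_iq_i)(1+w_i'q_i')}\,\mathbf Q_i\mathbf z_i\mathbf z_i^H\mathbf Q_i'.\tag{8}$$

Given $\mathbf Q_i$, the variable $q_i$ has variance $O(1/N)$ and mean $N^{-1}\operatorname{tr}\mathbf R\mathbf Q_i=N^{-1}\operatorname{tr}\mathbf{RQ}+O(1/N)$. Lemma 1 therefore gives $q_i\to\delta$, and similarly $q_i'\to\delta$.

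Replacing both by $\delta$ turns the coefficient in (8) into $(u_i-u_i')/\delta$. The error $e_i$ in that coefficient tends to zero in probability and satisfies $|e_i|\le w_i+w_i'$. By uniform integrability, the total error has expected trace norm at most $\rho^{-2}\mathsf E[|e_1|\,\|\mathbf z_1\|^2]=o(M)$.

Let $\mathcal F$ be generated by all the $\mathbf z_j$ and $u_j'$. Given $\mathcal F$, the variable $u_i$ is independent of $\mathbf Q_i$ and has mean $u_i'$. The modified sum thus has conditional mean zero, and

$$\mathsf E\big\|\mathsf E[\mathbf Q\mid\mathcal F]-\mathbf Q'\big\|_{\rm tr}=o(M).$$

The Lipschitz property and Jensen's inequality now give

$$\mathsf Ef_M(\mathbf Q')=\mathsf Ef_M(\mathsf E[\mathbf Q\mid\mathcal F])+o(1)\le\mathsf Ef_M(\mathbf Q)+o(1).\qquad∎$$

## Appendix D: Proof of Theorem 6

### A. Parts (a) and (b)

Let $u=U(e^x\tau)$. The subscripts $0$ and $1$ on expectations and variances denote its law tilted by $u$ and by $u(1-u)$, respectively. Differentiating twice gives

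$$(\log G)''=\operatorname{Var}_0u-\mathsf E_0[u(1-u)],\qquad (\log g)''=4\operatorname{Var}_1u-2\mathsf E_1[u(1-u)].\tag{9}$$

For $z>0$, put $u_-=U(z)$, $u_+=U(rz)$ and $p_\pm=u_\pm(1-u_\pm)$. The variable $y=\sqrt r\,(1+z)/(1+rz)$ ranges over $(r^{-1/2},r^{1/2})$. Direct substitution gives

$$p_+=y^2p_-,\qquad (u_+-u_-)^2=\sqrt{p_+p_-}\,(2K-y-y^{-1}).\tag{10}$$

A law with masses $\theta,1-\theta$ at $u_+,u_-$ therefore has variance at most

$$2(K-1)\theta(1-\theta)\sqrt{p_+p_-}\le\frac{K-1}2\big(\theta p_++(1-\theta)p_-\big),$$

with equality throughout when $y=1$ and $\theta=1/2$. Spreading a law on $[u_-,u_+]$ to the endpoints while preserving its mean increases the variance and decreases $\mathsf E[u(1-u)]$. Hence every law on that interval satisfies

$$\operatorname{Var}u\le\frac{K-1}2\,\mathsf E[u(1-u)].$$

By (9), $g$ is log-concave when $K\le2$, and $G$ is log-concave when $K\le3$. Conversely, take $y=1$ and choose $\pi$ so that the relevant tilted masses are equal. Equality then holds, and log-concavity fails for $K>2$ and $K>3$, respectively. Solving for $r$ proves (a).

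For the texture in (b), the masses tilted by $u(1-u)$ are proportional to $\pi y^2$ and $1-\pi$. By (10), the condition $(\log g)''\le0$ becomes

$$4K\le\omega y^3+3y+3y^{-1}+\omega^{-1}y^{-3}.$$

The derivative of the right side is $3y^{-4}(\omega y^2+1)(y^4-\omega^{-1})$. Its minimum over $y>0$ is thus $4(\omega^{1/4}+\omega^{-1/4})$, attained at $y=\omega^{-1/4}$. If this minimum is below $4K$, then $y+y^{-1}<2K$, so the minimizer lies in $(r^{-1/2},r^{1/2})$. This proves (b).

### B. The Upper Bound in (c)

First,

$$\phi(d)/d^2\ \text{ is nonincreasing}.\tag{11}$$

Indeed, the derivative of $\mathsf Eu^2/(\mathsf Eu)^2$ in $x$ has the sign of $(\mathsf Eu^2)^2-\mathsf Eu\,\mathsf Eu^3$, which is nonpositive by Cauchy–Schwarz.

Fix $u=U(s\tau)$ with mean $d$, and put

$$A=\mathsf Eu^2,\quad B=\mathsf E[u(1-u)],\quad C=\mathsf E(1-u)^2,\quad q=\frac{\sqrt{AC}}d,\quad \vartheta=\frac q{1+q},\quad b=\frac A{d(1+q)}<1.$$

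We claim that, for every $d'\in[0,1)$,

$$\phi(d')-2b(d'-d)\ge A(1-\vartheta^2).\tag{12}$$

If $d'\le d$, then $\phi(d')\ge Ad'^2/d^2$ by (11). Minimizing the resulting quadratic in $d'$ gives the lower bound $A-A(1-bd/A)^2=A(1-\vartheta^2)$.

If $d'\ge d$, the variable $u'=U(F^{-1}(d')\tau)$ satisfies $u'\ge u$ pointwise. Therefore

$$u'^2-2b(u'-u)\ge u^2-(b-u)_+^2\ge u^2-b^2(1-u)^2.$$

Taking expectations gives the lower bound $A-b^2C=A(1-\vartheta^2)$. This proves (12).

Inequality (12) exhibits an affine minorant of $\phi$, so $\phi_\star(d)\ge A(1-\vartheta^2)$. With $h=h(d)=A/B$ and $1+h=d/B$, it follows that

$$\frac{h(d)}{h_\star(d)}\le\frac{1+h\vartheta^2}{1-\vartheta^2}=1+\frac{(1+h)q^2}{1+2q}\le1+\frac{\sqrt{AC}}{2B}.$$

Finally, $u/(1-u)$ lies in $[z,rz]$ with $z=s\tau_0$, so $(u-z(1-u))(rz(1-u)-u)\ge0$. As in the Kantorovich inequality, taking expectations gives

$$(1+r)zB\ge A+rz^2C\ge2z\sqrt{rAC}.$$

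Thus $\sqrt{AC}\le KB$, and $\Gamma_Q\le1+K/2$.

### C. Sharpness in (c), and Part (d)

Put $n=r^{1/4}$ and take the two-valued texture with $\pi=n^{-2}$. Let $c=F(s)$ for the $s$ with $s\tau\in\{n^{-3},n\}$, and let $d'=F(n^2s)>c$. As $n\to\infty$,

$$\phi(c)\sim n^{-2},\quad c-\phi(c)\sim2n^{-3},\quad d'\sim n^{-1},\quad \phi(d')\sim2n^{-2},\quad \psi(d')=O(n^{-2}\log n).$$

The chords from $0$ to $d'$ give

$$h_\star(c)\le h(d')\sim2/n,\qquad \psi_\star(c)/c\le\psi(d')/d'\to0.$$

Since $h(c)\sim n/2$, we obtain $\Gamma_Q\ge(1+o(1))n^2/4$, which completes (c). By (5), both optimal losses tend to zero for every fixed $H$.

For equal weights we have $d\le c$. By (11), $\phi(d)/d^2\ge\phi(c)/c^2\ge1/(2c)$ for large $n$. The second terms of (3) and (4) are then at least $\frac12\langle v/(a\lambda+\rho)\rangle^2$ and $\frac14\langle v\rangle^2$, respectively.

If the first term of either loss tends to zero, then $a\lambda+\rho\to\lambda$ in $H$-measure. Since $H$ is not a point mass, this forces $(a,\rho)\to(1,0)$, and the second term stays bounded away from zero. This proves (d). ∎

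## Appendix E: Proof of Theorem 8

Put $p(d)=d-\phi(d)$ and $p_\star(d)=d-\phi_\star(d)$. Then $p_\star$ is concave and $0\le p(d)\le p_\star(d)\le d(1-d)$. Since $1+h_\star(c)=c/p_\star(c)$, we must show that $p_\star(c)\ge c(1-c)/k$.

Let $\Lambda$ be a supporting line of $p_\star$ at $c$, with slope $m$. From $\Lambda(0)\ge0$, $\Lambda(1)\ge0$ and $\Lambda(c)\le c(1-c)$ we get $|m|<1$. Put $b=(1-m)/2$. List the regimes by decreasing power, with probabilities $\pi_1,\dots,\pi_k$. Set $\Lambda_j=\Lambda(\pi_1+\dots+\pi_j)$, so that $\Lambda_0=\Lambda(0)$ and $\Lambda_k=\Lambda(1)$.

The function $u(1-u)-mu$ has maximum $b^2$ at $u=b$. It is at least $0$ on $[0,b]$ and at least $-m$ on $[b,1]$. Choose $s$ so that regime $j$ has $U(s\tau)=b$. Then

$$\Lambda_0\ge p(F(s))-mF(s)\ge\pi_jb^2-m\sum_{i<j}\pi_i.$$

Thus $\Lambda_{j-1}\ge\pi_jb^2$, and consequently $\Lambda_j=\Lambda_{j-1}+m\pi_j\ge\pi_j(1-b)^2$. We claim that

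$$\big(\sqrt{\Lambda_0}+\sqrt{\Lambda_k}\big)^2\ge1/k.\tag{13}$$

If $m=0$, this follows from $\max_j\pi_j\ge1/k$. If $m>0$, then

$$\frac{\Lambda_j}{\Lambda_{j-1}}\le1+\frac m{b^2}=\Big(\frac{1+m}{1-m}\Big)^2.$$

Multiplying over $j$ and using $\Lambda_k-\Lambda_0=m$ gives

$$\frac m{(\sqrt{\Lambda_0}+\sqrt{\Lambda_k})^2}=\frac{\sqrt{\Lambda_k}-\sqrt{\Lambda_0}}{\sqrt{\Lambda_k}+\sqrt{\Lambda_0}}\le\tanh(k\operatorname{artanh}m)\le km,$$

which is (13). If $m<0$, the same argument applies to $\Lambda_{j-1}/\Lambda_j$, using $\Lambda_j\ge\pi_j(1-b)^2$.

By Cauchy–Schwarz and (13),

$$p_\star(c)=c(1-c)\Big(\frac{\Lambda_0}c+\frac{\Lambda_k}{1-c}\Big)\ge\frac{c(1-c)}k.$$

For sharpness, take $k$ equally likely regimes and let all ratios of successive powers tend to infinity. For each $s$, at most one regime then contributes appreciably to $\mathsf E[u(1-u)]$, so $\sup p\to1/(4k)$. Hence $1+h_\star(1/2)\ge1/(2\sup p)\to2k$, which matches the bound at $c=1/2$. ∎

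## References

[1] M. Zhang, F. Rubio, and D. P. Palomar, "Improved calibration of high-dimensional precision matrices," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] F. Rubio, X. Mestre, and D. P. Palomar, "Performance analysis and optimal selection of large minimum variance portfolios under estimation risk," *IEEE J. Sel. Topics Signal Process.*, vol. 6, pp. 337–350, 2012.

[3] J.-H. Du and P. Patil, "Implicit regularization paths of weighted neural representations," in *Proc. NeurIPS*, 2024.

[4] N. El Karoui, "High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation," *Ann. Statist.*, vol. 38, pp. 3487–3566, 2010.

[5] N. El Karoui, "On the realized risk of high-dimensional Markowitz portfolios," *SIAM J. Financial Math.*, vol. 4, pp. 737–783, 2013.

[6] R. Couillet and M. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivar. Anal.*, vol. 131, pp. 99–120, 2014.

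[7] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," in *Proc. ICLR*, 2024.

[8] P. Nakkiran, P. Venkat, S. Kakade, and T. Ma, "Optimal regularization can mitigate double descent," in *Proc. ICLR*, 2021.

[9] O. Ledoit and M. Wolf, "Nonlinear shrinkage estimation of large-dimensional covariance matrices," *Ann. Statist.*, vol. 40, pp. 1024–1060, 2012.

[10] X. Ding, Y. Li, and F. Yang, "Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices," arXiv:2404.14751, 2024.

[11] T. Bodnar, A. Derumigny, and N. Parolya, "Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices," arXiv:2612.04254, 2026.

[12] B. Oriol, "Asymptotic non-linear shrinkage formulas for weighted sample covariance," arXiv preprint, 2024.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

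[14] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[15] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[16] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, vol. 18, pp. 76–90, 1981.

[17] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.
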